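# On the Hardness of Disambiguating Partial Concept Classes with Few Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial concept class of VC-dimension one can be disambiguated with DS-dimension one by spending a new label on each concept. Xu et al. (2026) ask when far fewer labels can be used efficiently. We prove two lower bounds for binary partial classes of VC-dimension at most one, given as explicit tables.

First, fix $D\ge1$ and $0<\varepsilon<1/(2D)$. It is NP-hard to distinguish classes of $N$ concepts that reach DS-dimension one with $N^{\varepsilon}$ labels from classes that need $N^{1/D-\varepsilon}$ labels to reach DS-dimension $D$. The hard instances have at most $N^\varepsilon$ points. On such instances a polynomial-time scheme uses $O(N^{1/D})$ labels, so the exponent is optimal there.

Second, fix $k,D\ge2$. It is NP-hard to distinguish classes with a binary disambiguation of VC-dimension at most two from classes whose every disambiguation with at most $k$ labels has DS-dimension above $D$.

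## 1. Introduction

Partial concept classes (Alon et al., 2021) describe learning problems in which the target is defined on only part of the domain. Filling in the missing values, or *disambiguating*, gives an ordinary class, whose learnability is governed by the Daniely–Shalev-Shwartz (DS) dimension (Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022).

Xu et al. (2026) treat the labels used for this purpose as a resource. In their "Disambiguation Paradox", two labels destroy learnability while one private label per concept preserves it. They introduce the disambiguation number to measure the trade-off, and close by asking for conditions under which a small label budget can be met efficiently.

The most favorable condition one could hope to use is that an economical disambiguation exists. This suggests a first question.

---
**Question 1**

*If a class can keep its DS-dimension with few labels, how many labels does a polynomial-time algorithm need?*

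---

For VC-dimension one and small domains, we determine the exponent, assuming $\mathrm P\ne\mathrm{NP}$. A scheme that ignores the structure of the class reaches DS-dimension $D$ with $O(N^{1/D})$ labels, where $N$ is the number of concepts and there are at most $N^{1/D}$ points. For fixed $D$, no polynomial-time algorithm improves this exponent, even if $N^\varepsilon$ labels are promised to suffice for dimension one (Theorem 4.1).

That promise still allows a growing number of labels. One may hope for more when the paradox is absent altogether.

---
**Question 2**

*If a class has a binary disambiguation of small VC-dimension, can we efficiently find any disambiguation with boundedly many labels and bounded DS-dimension?*

---

The answer is no, unless $\mathrm P=\mathrm{NP}$. This holds under a promise of VC-dimension two, whatever constant bounds the output is allowed (Theorem 5.1). Thus efficient algorithms face the paradox even on classes that do not exhibit it.

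### 1.1. Related Works

**Disambiguation.** Alon et al. (2021) construct learnable partial classes with no learnable binary disambiguation. See Cheung et al. (2023) and Pabbaraju (2026) for strengthenings. Private labels appear in Pabbaraju (2024) and Xu et al. (2026).

The closest work in technique is Bourneuf et al. (2026). They force shattering using Ramsey systems with controlled overlaps and, in a separate argument, using a change of value between two prescribed extremes. Both ideas are present in Section 5. These lower bounds concern classes with no good disambiguation. A reduction must also guarantee a good disambiguation whenever the encoded instance is satisfiable.

**Computational complexity.** A binary class has VC-dimension at most one exactly when its points define splits of a common tree on the concepts. The NP-completeness of quartet compatibility (Steel, 1992) therefore makes it hard to decide whether a binary disambiguation of VC-dimension one exists. That result allows no slack in the dimension.

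Inapproximability results for the VC-dimension of total classes (Manurangsi & Rubinstein, 2017) require growing dimension, since a constant bound can be checked in polynomial time. Hardt et al. (2014) study the analogous gap problem for low-rank completion. We know of no earlier hardness result for disambiguation with arbitrary constant slack.

**Ramsey theory.** Lemma 5.4 is a version, with several kinds of edges, of a theorem of Nešetřil & Rödl (1987). We prove it by their partite construction; see also Reiher & Rödl (2023, Section 3). Lemma 5.5 adapts the random sparsification of Erdős & Hajnal (1966) and Feder & Vardi (1998).

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$ and use $\mathbb 1(\cdot)$ for indicators. The *trace* of a function on a tuple of points is its tuple of values there.

### 2.1. Partial Concept Classes and Disambiguation

Throughout, $\mathbb H\subseteq\{0,1,\star\}^{\mathcal X}$ is finite, $n=|\mathcal X|$ and $N=|\mathbb H|$. The support of $h$ is the set where $h\neq\star$. A set is shattered if every binary pattern on it is a trace of some $h\in\mathbb H$, and $\mathrm{VC}(\mathbb H)$ is the largest size of a shattered set.

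**Definition 2.1** (DS-dimension). A *pseudo-cube* is a nonempty finite set of $m$-tuples in which, for every member and every coordinate, another member differs from it in exactly that coordinate. For a total class $\mathcal H$, $\mathrm{DS}(\mathcal H)$ is the largest $m$ such that the traces of $\mathcal H$ on some $m$ points contain a pseudo-cube.

Products of two-element sets are pseudo-cubes, and the only binary pseudo-cube is $\{0,1\}^m$.

**Definition 2.2** (Disambiguation number; Xu et al., 2026). A *scheme* $\varphi$ extends each $h\in\mathbb H$ from its support to a total function $\varphi(h):\mathcal X\to\{0,1,2,\dots\}$. Put
$$\bar{\mathbb H}_\varphi=\{\varphi(h):h\in\mathbb H\},\qquad \mathcal Y_\varphi=\{\varphi(h)(x):h\in\mathbb H,\ h(x)=\star\}.$$
The scheme *uses* $|\mathcal Y_\varphi|$ labels, and is *binary* if $\mathcal Y_\varphi\subseteq\{0,1\}$. Define
$$\mathfrak D_d(\mathbb H)=\min\{|\mathcal Y_\varphi|:\mathrm{DS}(\bar{\mathbb H}_\varphi)\le d\}.$$

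Labels other than $0,1$ are called *fresh*. We use two known facts.

**Lemma 2.3** (Private labels; Pabbaraju, 2024). *If each member of $\mathbb H$ is extended by a member of a binary partial class $\mathbb H'$ with $\mathrm{VC}(\mathbb H')\le1$, then $\mathfrak D_1(\mathbb H)\le|\mathbb H'|$.*

Indeed, fill the stars of each member of $\mathbb H'$ with its own fresh label. A trace with a fresh entry has no neighbor in any other coordinate. A pseudo-cube of dimension at least two would therefore be binary, contradicting $\mathrm{VC}(\mathbb H')\le1$.

**Theorem 2.4** (Hanneke et al., 2026). *A total class on $n$ points with $c$ labels and DS-dimension at most $D$ has at most $\sum_{i=0}^D\binom ni(c-1)^i\le(nc)^D$ members.*

### 2.2. The Computational Problem

The input is the $N\times n$ table of $\mathbb H$. For fixed $D$, the condition $\mathrm{DS}\le D$ can be checked in polynomial time. On each set of $D+1$ points, repeatedly delete traces that lack a neighbor in some coordinate, and see whether any survive. Hence our hardness results for distinguishing classes also rule out finding the corresponding schemes.

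We reduce from the following problems.

**Theorem 2.5** (Feige & Kilian, 1998; Zuckerman, 2007). *For every $0<\eta<1/2$, it is NP-hard to distinguish $\nu$-vertex graphs of chromatic number at most $\nu^\eta$ from those of chromatic number at least $\nu^{1-\eta}$.*

A *projection game* consists of a simple bipartite graph $(U,V,E)$ and maps $\pi_{uv}:[R]\to[R]$ for $uv\in E$. An assignment $\sigma:U\cup V\to[R]$ satisfies $uv$ if $\pi_{uv}(\sigma(v))=\sigma(u)$.

**Theorem 2.6** (Arora et al., 1998; Raz, 1998; Feige, 1998). *For every $\eta\in(0,1)$ there are $R,r\ge2$ such that it is NP-hard to distinguish satisfiable projection games from games in which every assignment satisfies less than an $\eta$ fraction of the edges. This holds when all degrees in $U$ equal $r$ and all degrees in $V$ are at most $r$.*

## 3. Motivating Phenomenon

A private label identifies its concept at a single point. If we accept DS-dimension $D$, we can spread that information over $D$ points with a Reed–Solomon code.

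**Proposition 3.1.** *Fix $D\ge1$. Given $\mathbb H$ with $\mathrm{VC}(\mathbb H)\le1$, one can compute in polynomial time a scheme $\varphi$ with*
$$\mathrm{DS}(\bar{\mathbb H}_\varphi)\le D,\qquad |\mathcal Y_\varphi|\le2\max\{n,\lceil N^{1/D}\rceil\}.$$

The proof is in Appendix A.

This scheme only numbers the concepts and the points. It never merges compatible concepts, so it looks easy to improve on classes with a small disambiguation number. The next section shows that its exponent cannot be improved.

## 4. A Tight Trade-off for Polynomial Label Budgets

**Theorem 4.1.** *Fix $D\ge1$ and $0<\varepsilon<1/(2D)$. For classes with $\mathrm{VC}(\mathbb H)\le1$ and $n\le N^\varepsilon$, it is NP-hard to distinguish between:*

- $\mathfrak D_1(\mathbb H)\le N^{\varepsilon}$;
- $\mathfrak D_D(\mathbb H)\ge N^{1/D-\varepsilon}$.

The proof is in Appendix B. On all these inputs, Proposition 3.1 uses $O(N^{1/D})$ labels. For $D=1$, the theorem says that private labels are optimal among efficient schemes up to a factor $N^\varepsilon$, unless $\mathrm P=\mathrm{NP}$.

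**Idea of the construction.** By Theorem 2.4, a scheme with few labels must give many concepts the same completion. We divide the concepts into groups and index each group by words over the vertices of a graph.

Merging concepts according to a proper coloring is harmless. Merging along a $(D+1)$-clique produces a full pattern on $D+1$ points. We arrange the groups by cubic polynomials, as in the designs of Nisan & Wigderson (1994). Two cubics agree at most three times, which keeps the VC-dimension at one. Their values are four-wise independent, which brings all $2^{D+1}$ patterns onto the same points.

## 5. A Computational Disambiguation Paradox

### 5.1. Hardness under a Binary Promise

Recall that the Littlestone dimension of a binary total class is its optimal mistake bound in realizable online learning (Littlestone, 1988).

**Theorem 5.1.** *Fix $k,D\ge2$. For classes with $\mathrm{VC}(\mathbb H)\le1$, it is NP-hard to distinguish between:*

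- *$\mathbb H$ has a binary disambiguation of VC-dimension at most $2$ and Littlestone dimension at most $4$;*
- *every scheme using at most $k$ labels has $\mathrm{DS}(\bar{\mathbb H}_\varphi)>D$.*

The proof is in Appendix D.

In particular, deciding whether $\mathfrak D_D(\mathbb H)\le k$ is NP-complete for all fixed $k,D\ge2$. It is easy for $k=1$, when there are only three schemes up to renaming.

The theorem also limits the structural conditions sought by Xu et al. (2026). Unless $\mathrm P=\mathrm{NP}$, any efficiently checkable condition that guarantees $\mathfrak D_D\le k$ must exclude some class with a binary disambiguation of VC-dimension at most two.

### 5.2. Components of the Reduction

**Component I: templates.** Consider a vertex $u$ of a projection game, with neighbors $v_1,\dots,v_r$ and maps $\pi=(\pi_1,\dots,\pi_r)$. A *variable* is a pair $(t,\lambda)\in[r]\times\{0,\dots,R\}$, with *arm* $t$ and *level* $\lambda$.

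A *template* is one of the following tuples of variables. We fix an order on each index set.

- For $t\in[r]$ and $j\in[R]$, the *arm template* $A_{t,j}$ has kind $t$ and entries
$$A_{t,j}(b)=(t,\ j-1+b_j),\qquad b\in\{0,1\}^R.$$
- For $z\in\{0,1\}^R$, the *cross template* $C_z$ has kind $0$ and entries
$$C_z(t,j)=(t,\ j-1+z_{\pi_t(j)}),\qquad (t,j)\in[r]\times[R].$$

We prescribe the value $0$ at level $0$ and the value $1$ at level $R$. The value must then jump somewhere on arm $t$, and the position of the jump proposes a symbol for $v_t$. Arm templates create shattering if many symbols are proposed for one vertex. Cross templates create shattering if the proposals made at $u$ have many different projections.

**Component II: repeating a variable.** A partial class cannot demand that two stars receive the same label. We obtain such equalities from Ramsey theory, while keeping the overlaps between concepts small.

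**Definition 5.2** (Frames). A *frame* is a finite set of points with a family of *blocks*. A block is a tuple of at least two distinct points and has a *kind*. We require that:

- blocks of one kind have equal length;
- different blocks share at most one point;
- some linear order of the points makes every block increasing.

An *embedding* is an injection that maps blocks entrywise to blocks of the same kind. A finite indexed family $\mathcal A$ of embeddings $\Pi\to B$ is *clean* if:

- **(C1)** a block of $B$ containing two points of $a(\Pi)$, with $a\in\mathcal A$, equals $a(\rho)$ for a block $\rho$ of $\Pi$;
- **(C2)** two points common to the images of two different members of $\mathcal A$ lie in a block of $B$.

If $\mathcal A$ and $\mathcal G$ are clean families $\Pi\to W$ and $W\to B$, then the compositions $g\circ a$ form a clean family. For (C1), apply (C1) twice. For (C2), use $\mathcal G$ when the outer maps differ and $\mathcal A$ when they agree.

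**Lemma 5.3.** *For every $k$ and $\pi$ there are a finite set $Z$ and a frame $\Pi_\pi$ on $Z\times\{\text{variables}\}$ such that:*

*(a) each block projects entrywise to a template and has that template's kind;*

*(b) three points that pairwise share a block lie in a single block;*

*(c) for every $F:\Pi_\pi\to\{0,\dots,k+1\}$ there is $x\in Z$ such that, with $y=F(x,\cdot)$, every template $\tau$ has a block $\rho$ of its kind with $F\circ\rho=y\circ\tau$.*

**Lemma 5.4.** *For every frame $\Pi$ and every $K$, there are a frame $W$ and a clean family $\mathcal A$ of embeddings $\Pi\to W$ with the following property. For every $K$-coloring of the blocks of $W$, there is $a\in\mathcal A$ such that the color of $a(\rho)$ depends only on the kind of $\rho$.*

**Component III: joining constant-size pieces.** Lemma 5.4 is too expensive to apply to a whole game. The next lemma lets each vertex choose its color independently, and still joins any $r$ such choices.

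**Lemma 5.5.** *Let $G$ be a frame with at least one block and only one kind, and let $K,r,s\ge2$. There are a frame $B$, a clean family $\mathcal G$ of embeddings $G\to B$, and sets $\mathcal E_1,\dots,\mathcal E_s\subseteq\mathcal G^r$ such that:*

*(i) no member of $\mathcal G$ occurs twice among all entries of all tuples in these sets;*

*(ii) for different tuples $g,g'$, there are no $t_1\ne t_2$ and $t_1'\ne t_2'$ such that $g_{t_j}(G)$ meets $g'_{t'_j}(G)$ for both $j=1,2$;*

*(iii) each $K$-coloring $\chi$ of the blocks of $B$ can be assigned a color $\operatorname{col}(\chi)$ in its range so that the following holds. For all $\chi_1,\dots,\chi_r$ and $i\in[s]$, some $g\in\mathcal E_i$ satisfies $\chi_t(g_t(\omega))=\operatorname{col}(\chi_t)$ for every $t$ and every block $\omega$ of $G$.*

The three lemmas are proved in Appendix C.

## 6. Conclusion

Unless $\mathrm P=\mathrm{NP}$, the existence of an economical disambiguation does not make one efficiently obtainable. For VC-dimension one and small domains, the best polynomial-time label exponent at DS-dimension $D$ is exactly $1/D$. A binary promise of VC-dimension two gives no constant guarantee on labels and dimension together.

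Two cases remain open. We do not know whether the binary promise in Theorem 5.1 can be lowered to VC-dimension one. Its gadgets are also very large, so we obtain no useful rate when $k$ and $D$ grow with the input.

## A. Reed–Solomon Labels

*Proof of Proposition 3.1.* Let $M=\max\{n,\lceil N^{1/D}\rceil\}$ and choose a prime $p\in[M,2M]$. Identify $\mathcal X$ with a subset of $\mathbb F_p$. Give the concepts distinct polynomials $f_h$ of degree less than $D$. Take a fresh label $\perp_a$ for each $a\in\mathbb F_p$, and replace a star of $h$ at $x$ by $\perp_{f_h(x)}$.

Suppose the traces on $m\ge D+1$ points contain a pseudo-cube $C$. Choose $c\in C$ with the largest number $j$ of fresh entries.

If $j\ge D$, then $D$ of these entries determine the concept. So $c$ has no neighbor in any remaining coordinate, a contradiction.

If $j<D$, consider the members of $C$ that agree with $c$ on its fresh entries. They form a pseudo-cube on the other $m-j\ge2$ points, which is binary by the maximality of $j$. Binary values occur only on supports, so $\mathbb H$ shatters these points, again a contradiction. $\square$

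## B. The Lower Bound for Polynomial Budgets

*Proof of Theorem 4.1.* We choose constants $\eta>0$ and $t\in\mathbb N$ at the end. Implicit constants may depend on $D,\eta,t$.

**Construction.** Let $G_0$ be an instance of Theorem 2.5 with $\nu$ vertices, where we may assume $\nu$ is large. Add $D$ vertices adjacent to all other vertices. In the resulting graph $G$, with vertex set $V$, every vertex lies in a $(D+1)$-clique.

Let $\mathcal Q$ be the set of pairs $(i,Q)$, where $i\in[t]$ and $Q=(Q_1,\dots,Q_{D+1})$ is an ordered clique of $G$. Put
$$K=|\mathcal Q|,\qquad q=2^{D+1},\qquad m=4qK,$$
and choose a prime $p\in[2qm,4qm]$. Fix:

- a set $T\subseteq\mathbb F_p$ of size $qm$ and an injection $x\mapsto x^*$ from $T$ to $\mathbb F_p\setminus T$;
- a map $\operatorname{pat}:T\to\{0,1\}^{D+1}$ taking each value $m$ times;
- a map $\theta:\mathbb F_p\to\mathcal Q$ taking each value at least $p/(2K)$ times.

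The domain consists of the pairs $(f,s)$, where $f$ is a polynomial over $\mathbb F_p$ of degree at most three and $s\in[D+1]$. For $x\in T$, $y\in\mathbb F_p$ and $w\in V^t$, define
$$
h_{x,y,w}(f,s)=
\begin{cases}
\operatorname{pat}(x)_s,& \text{if } f(x)=y \text{ and } Q_s=w_i,\text{ where }(i,Q)=\theta(f(x^*)),\\
\star,&\text{otherwise.}
\end{cases}
$$
Let $\mathbb H$ be the set of these concepts. It is computable in polynomial time.

For fixed $x,y$, different words give different concepts. Indeed, if $w_i\ne w_i'$, choose $Q$ with $Q_1=w_i$, and $f$ with $f(x)=y$ and $\theta(f(x^*))=(i,Q)$. Exactly one of the two supports contains $(f,1)$. Consequently,
$$p=O(\nu^{D+1}),\qquad n=O(\nu^{4D+4}),\qquad \nu^t\le N=O(\nu^{t+2D+2}).\tag{1}$$

**Merging along a coloring.** Let $\gamma:V\to[\chi]$ be a proper coloring. For $c\in[\chi]^t$, define $h^\gamma_{x,y,c}$ by replacing the condition $Q_s=w_i$ with $\gamma(Q_s)=c_i$. Then $h^\gamma_{x,y,\gamma(w)}$ extends $h_{x,y,w}$.

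The class of merged concepts has VC-dimension at most one:

- No support contains both $(f,s)$ and $(f,s')$ with $s\ne s'$, since $\gamma$ is injective on cliques.
- If a support contains $(f,s)$ and $(f',s')$ with $f\ne f'$, then $f(x)=f'(x)$. This leaves at most three values of $x$. The trace on the pair depends only on $x$, so at most three patterns occur.

Taking $\gamma$ injective shows that $\mathrm{VC}(\mathbb H)\le1$ for every input. If $G_0$ has chromatic number at most $\nu^\eta$, Lemma 2.3 gives
$$\mathfrak D_1(\mathbb H)\le p^2(\nu^\eta+D)^t=O(\nu^{\eta t+2D+2}).\tag{2}$$

**Soundness.** Suppose $G_0$ has chromatic number at least $\nu^{1-\eta}$. Remove independent sets of size at least $2\nu^\eta$ for as long as possible. At most $\nu^{1-\eta}/2$ sets are removed. The remaining set $S$ therefore has $|S|\ge\nu^{1-\eta}/2$ and independence number $\alpha<2\nu^\eta$.

A graph with independence number at most $\alpha$ and at least $\binom{\alpha+D}{D}$ vertices has a $(D+1)$-clique, by the Erdős–Szekeres bound. Since $\binom{\alpha+D}{D}\le(\alpha+1)^D$, every subset of $S$ of size at least $L=(3\nu^\eta)^D$ contains such a clique.

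We claim that
$$\mathrm{DS}(\bar{\mathbb H}_\varphi)\le D\quad\Longrightarrow\quad|\bar{\mathbb H}_\varphi|\ge(|S|/L)^t.\tag{3}$$
Suppose the class is smaller. For each $(x,y)$, more than $L^t$ words $w\in S^t$ then have a common completion $g_{x,y}=\varphi(h_{x,y,w})$. Some coordinate $i$ takes more than $L$ values on these words, and these values contain an ordered clique $Q$. Set $\operatorname{val}(x,y)=(i,Q)$.

Choose $f$ uniformly among polynomials of degree at most three. For $x\in T$, let $M_x$ be the event
$$\theta(f(x^*))=\operatorname{val}(x,f(x)).$$
If $M_x$ occurs, then for every $s$, one of the concepts completed by $g_{x,f(x)}$ is defined at $(f,s)$. Thus $g_{x,f(x)}$ has trace $\operatorname{pat}(x)$ on $\{f\}\times[D+1]$.

The values of $f$ at any four points are independent and uniform. Hence the events $M_x$ are pairwise independent, and each has probability at least $1/(2K)$.

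Fix a pattern and count the occurring events $M_x$ with that value of $\operatorname{pat}(x)$. This count has mean $\mu\ge m/(2K)=2q$ and variance at most $\mu$. By Chebyshev's inequality it vanishes with probability at most $1/(2q)$. So for some $f$ all $q$ patterns occur, and $D+1$ points are shattered. This proves (3).

A scheme using $k$ labels produces a class with at most $k+2$ labels in total. Theorem 2.4, (1) and (3) give
$$\mathfrak D_D(\mathbb H)+2\ge\frac1n\Big(\frac{|S|}{L}\Big)^{t/D}
=\Omega\big(\nu^{\,t(1-(D+1)\eta)/D-4D-4}\big).\tag{4}$$

**Parameters.** Choose $\eta$ small and then $t$ large, so that
$$\eta+\frac{4D+4}{t}<\varepsilon,\qquad
\frac{t(1-(D+1)\eta)/D-4D-4}{t+2D+2}>\frac1D-\varepsilon.$$
For large $\nu$, the theorem follows from (1), (2) and (4). $\square$

## C. Frames and Associated Proofs

### C.1. The Template Frame

*Proof of Lemma 5.3.* Erdős & Hajnal (1966) construct finite hypergraphs of any uniformity at least two with arbitrarily large girth and chromatic number. Take one with no cycles of length two or three, with chromatic number above $(k+2)^{r(R+1)}$, and with edge size equal to the total length of all templates. Order its vertex set $Z$.

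Split each edge into disjoint increasing tuples, one for each template and of the same length. The tuple $(x_1,\dots,x_m)$ assigned to $(\tau_1,\dots,\tau_m)$ gives the block $((x_1,\tau_1),\dots,(x_m,\tau_m))$. This ensures (a).

Ordering points first by their $Z$-coordinate makes the blocks increasing. Different edges share at most one vertex, and blocks from one edge are disjoint. So we have a frame.

For (b), the three points have distinct $Z$-coordinates. As there are no cycles of length two or three, the blocks joining them come from a single edge. These blocks intersect pairwise, so they coincide.

For (c), color $x\in Z$ by the function $F(x,\cdot)$ and use the blocks of a monochromatic edge. $\square$

### C.2. Clean Ramsey Families

*Proof of Lemma 5.4.* Order $\Pi$ so that its blocks are increasing. A *type* is a pair $(\kappa,S)$, where $\kappa$ is a kind and $S\subseteq[n_0]$ has the size of a block of that kind. Apply Ramsey's theorem once for each kind to choose $n_0$ with the following property: every $K$-coloring of types depends only on the kind inside some $|\Pi|$-element subset of $[n_0]$.

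A *picture* is a frame $W$, a clean family $\mathcal A$ of embeddings $\Pi\to W$, and a map $p:W\to[n_0]$. We require $p$ to be strictly increasing along blocks and injective on each $a(\Pi)$. The type of a block is its kind together with its image under $p$.

The initial picture consists of disjoint copies of $\Pi$, one mapped increasingly onto each $|\Pi|$-element subset of $[n_0]$. We process the types one at a time.

**One step.** Let $H$ be the set of blocks of type $(\kappa,S)$ in the current picture. If $|H|\le1$, do nothing.

A *line* is a word $\ell\in(H\cup\{\diamond\})^M$ containing $\diamond$. Write $\ell[\omega]$ for the result of substituting $\omega\in H$ for $\diamond$. By Hales & Jewett (1963), we can choose $M$ so that every $K$-coloring of $H^M$ is constant on $\{\ell[\omega]:\omega\in H\}$ for some line $\ell$.

Each line defines an injection on $W$:

- If $p(\beta)\notin S$, then $\ell(\beta)$ is the new point $(\ell,\beta)$.
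- If $p(\beta)\in S$, then $\ell(\beta)$ is a word of $M$ points. Its $i$th letter is $\beta$ if $\ell_i=\diamond$. Otherwise it is the point of the block $\ell_i$ lying over $p(\beta)$.

The new picture has points $\ell(\beta)$, blocks $\ell(\rho)$ with the kind of $\rho$, embeddings $\ell\circ a$, and projection $p(\ell(\beta))=p(\beta)$. For $\omega\in H$, the tuple $\ell(\omega)$ depends only on the word $\ell[\omega]$.

**Claim.** If $\ell\ne\ell'$ and $\xi_1,\xi_2\in\ell(W)\cap\ell'(W)$ have different projections, then both lie in $\ell(\omega)=\ell'(\omega')$ for some $\omega,\omega'\in H$.

Both points lie over $S$. At most one block contains their two $i$th letters, so $\ell_i=\ell_i'$ whenever neither is $\diamond$. Up to symmetry, there is therefore an $i$ with $\ell_i=\diamond$ and $\ell'_i=\omega\in H$. It follows that $\xi_1,\xi_2\in\ell(\omega)$.

Now every letter of $\ell[\omega]$ is the unique block containing the corresponding letters of $\xi_1,\xi_2$. This word thus agrees with $\ell'$ wherever $\ell'$ is not $\diamond$, and is constant on the remaining positions. So $\ell[\omega]=\ell'[\omega']$ for some $\omega'$, proving the claim.

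**The result is a picture.** Suppose two blocks $\ell(\rho),\ell'(\rho')$ share two points. If $\ell=\ell'$, then $\rho=\rho'$. Otherwise the claim forces $\rho=\omega$ and $\rho'=\omega'$. In both cases the tuples and their kinds coincide. Any order refining $p$ makes all blocks increasing.

For (C1), the claim shows that a block containing two points of $\ell(a(\Pi))$ has the form $\ell(\rho)$. We can then apply (C1) in the old picture. For (C2), use the old picture if the two lines agree, and the claim if they differ.

**The coloring.** Color the blocks of the final picture and go backward through the steps. At each step, choose a line on which the blocks of the processed type have one color, and pull the coloring back along it.

The chosen lines compose to an embedding of the initial picture, under which color depends only on type. Color absent types arbitrarily. By the choice of $n_0$, one of the initial copies of $\Pi$ gives the required embedding. $\square$

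### C.3. Joining Independent Choices

*Proof of Lemma 5.5.* Apply Lemma 5.4 to $G$, obtaining $B_0$ and $\mathcal A_0$. Let $\mathcal R$ be the set of blocks of $B_0$. Put
$$\delta=\frac1{K|\mathcal A_0|},\qquad \gamma=\frac{\delta^r}{16r^2s^2},\qquad
\Delta=\Big\lceil\frac{16r|\mathcal R|\ln K}{\delta^r\gamma}\Big\rceil,$$
and let $M$ be large.

**Many copies with few blocks.** For $x=(\mu,z)\in X=[M]\times[\Delta]^{\mathcal R}$, define
$$\iota_x(\beta)=\big(\beta,\ \mu,\ (z_\omega)_{\omega\not\ni\beta}\big),\qquad\beta\in B_0.$$
Let $B$ have all these points, and the blocks $\iota_x(\omega)$ for $\omega\in\mathcal R$.

Suppose $x\ne x'$ and the two images share points over $\beta\ne\beta'$. Then $x,x'$ differ only at blocks containing both $\beta$ and $\beta'$. There is therefore exactly one such block $\omega$, and $\iota_x(\omega)=\iota_{x'}(\omega)$. It follows that $B$ is a frame, ordered by its first coordinate, and that the family $(\iota_x)$ is clean.

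The compositions $\iota_x\circ a$, with $a\in\mathcal A_0$, form a clean family $\mathcal G$ of size $\Gamma=|X||\mathcal A_0|$. Since $\iota_x(\omega)$ does not depend on $z_\omega$, the frame $B$ has at most $|\mathcal R|\Gamma/\Delta$ blocks.

Given a coloring $\chi$, each $x$ has a monochromatic $\iota_x\circ a$. So at least $\delta\Gamma$ members of $\mathcal G$ are monochromatic in one common color. Call it $\operatorname{col}(\chi)$.

**Random tuples.** For each $i\in[s]$, draw $m=\lceil\gamma\Gamma\rceil$ independent uniform tuples from $\mathcal G^r$.

Fix $i$ and $\chi_1,\dots,\chi_r$. Each draw meets the requirement in (iii) with probability at least $\delta^r$. By the Chernoff bound, fewer than $\delta^rm/2$ draws do so with probability at most $e^{-\delta^r\gamma\Gamma/8}$. There are at most $sK^{r|\mathcal R|\Gamma/\Delta}$ choices of $i$ and the colorings. The total failure probability is thus at most $se^{-\delta^r\gamma\Gamma/16}$, which tends to zero as $M\to\infty$.

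For large $M$ we have $m\le2\gamma\Gamma$. The expected number of pairs of equal entries is then at most
$$\frac{(rsm)^2}{2\Gamma}\le\frac{\delta^rm}{16}.$$
Two images can meet only if their $\mu$-coordinates agree. So the expected number of pairs violating (ii) is at most $(sm)^2r^4/M^2$, which stays bounded as $M\to\infty$.

For large $M$, Markov's inequality shows that with probability at least $1/2$ there are at most $\delta^rm/4$ violations of (i) or (ii). Choose an outcome for which this holds and none of the Chernoff events fails. Deleting one tuple per violation gives (i) and (ii), and preserves (iii). $\square$

## D. The Lower Bound under a Binary Promise

We now prove Theorem 5.1. Put $L=(k+1)2^{D+1}$, and take $R,r$ from Theorem 2.6 with $\eta=1/(DL)$. Let $K$ be the number of subsets of $\{0,\dots,k+1\}^{\max\{2^R,rR\}}$.

### D.1. The Construction

For each $r$-tuple $\pi$ of maps $[R]\to[R]$, take $\Pi_\pi$ from Lemma 5.3. Apply Lemma 5.4 with $K$ colors to obtain $W_\pi$ and $\mathcal A_\pi$.

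For $t\in[r]$, let $W_{\pi,t}$ be a copy of the points of $W_\pi$ that keeps only the blocks of kind $t$. Let $G$ be the disjoint union of all the $W_{\pi,t}$, with all its blocks declared to be of one kind. Apply Lemma 5.5 with $s=r^2$ to obtain $B$, $\mathcal G$ and the sets $\mathcal E_i$. All these objects depend only on $k$ and $D$.

Given a projection game, choose $c:U\to[r^2]$ greedily so that distinct vertices with a common neighbor have different values. The domain is $\mathcal X=V\times B$.

Let $u\in U$ have neighbors $v_1,\dots,v_r$ and maps $\pi=(\pi_{uv_t})_t$. For each $g\in\mathcal E_{c(u)}$ and $a\in\mathcal A_\pi$, define the *placement* $e=e_{u,g,a}:\Pi_\pi\to\mathcal X$ by
$$e(P)=\big(v_t,\ g_t(a(P))\big)\qquad\text{for }P\text{ on arm }t.$$
Here $a(P)$ is read in the copy $W_{\pi,t}\subseteq G$. The map $e$ is injective. We call the tuples $e(\rho)$ its arm blocks and cross blocks, according to the template of $\rho$.

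The concept $h_e$ is $0$ on the images of points of level $0$, is $1$ on the images of points of level $R$, and is $\star$ elsewhere. Let $\mathbb H$ consist of these concepts. It has $O(|U|)$ concepts and $O(|V|)$ points, and is computable in polynomial time.

**Lemma D.1.** *If the images of two different placements share at least two points, their intersection is a tuple that is a block of both. Either it is an arm block of both, or it is a cross block of both and the placements have the same $u$.*

*Proof.* Let $e=e_{u,g,a}$ and $e'=e_{u',g',a'}$, and suppose $e(P_j)=e'(P_j')$ for $j=1,2$, with $P_1\ne P_2$.

Suppose first that $(u,g)=(u',g')$. Then $P_j,P'_j$ have the same arm and $a(P_j)=a'(P_j')$. By cleanness, these two points lie in a block $a(\rho)=a'(\rho')$. Its kind determines the arm of each entry, so $e(\rho)=e'(\rho')$.

Otherwise $g\ne g'$. This is clear if $u=u'$. If $u\neq u'$, they have a common neighbor, so $c(u)\ne c(u')$ and Lemma 5.5(i) applies.

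By (ii), the two shared points lie over one vertex of $V$. Let it correspond to arm $t$ of $u$ and arm $t'$ of $u'$. By (i), $g_t$ and $g'_{t'}$ are different members of $\mathcal G$. Hence the $B$-coordinates of the shared points lie in a block $g_t(\omega)=g'_{t'}(\omega')$.

Here $\omega$ is a block of kind $t$ in $W_\pi$ containing $a(P_1),a(P_2)$. By (C1), $\omega=a(\rho)$ for an arm block $\rho$. Likewise $\omega'=a'(\rho')$, and so $e(\rho)=e'(\rho')$.

Thus every pair of shared points lies in a common block of the stated form. By Lemma 5.3(b), any third shared point lies in the same block. $\square$

**The partial class has VC-dimension at most one.** A shattered pair would have traces $01$ and $10$ under two placements, and so would lie in a common block of theirs. An arm block uses only two consecutive levels, so it cannot contain both level $0$ and level $R\ge2$. In a cross block, entry $(t,j)$ has level $j-1$ or $j$ in both placements, so it cannot be prescribed $0$ by one and $1$ by the other. Hence no pair is shattered.

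### D.2. Completeness

Let $\sigma$ satisfy the game. For a point $P$ of arm $t$ and level $\lambda$, set
$$\bar h_e(e(P))=\mathbb 1(\lambda\ge\sigma(v_t)),$$
and set $\bar h_e=0$ outside the image of $e$. This extends $h_e$. It suffices to bound the dimensions of the class of all $\bar h_e$.

On an arm block over $v$, the trace is all zeros, the function $b\mapsto b_{\sigma(v)}$, or all ones.

On a cross block with template $C_z$, entry $(t,j)$ is $0$ for $j<\sigma(v_t)$ and $1$ for $j>\sigma(v_t)$. For $j=\sigma(v_t)$ it equals
$$z_{\pi_t(\sigma(v_t))}=z_{\sigma(u)},$$
which does not depend on $t$.

Together with Lemma D.1, this gives the following fact.

> **(∗)** The placements sharing a given block have traces on it that form a chain in the coordinatewise order, with at most two nonzero members.

**VC-dimension.** Suppose three points are shattered. Take placements with traces $111$, $011$, $101$ and $110$. By Lemma D.1, each pair of points lies in a block shared by the first placement and the corresponding other one. By Lemma 5.3(b), these three blocks coincide. The incomparable traces $011$ and $101$ then contradict (∗).

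**Littlestone dimension.** Predict known labels on repeated points. On new points, predict $0$ until two mistakes occur. Both of those points lie in the image of the target's placement. If only one placement contains them, the target is known.

Otherwise, by Lemma D.1, all placements containing them share one block and are pairwise disjoint outside it. By (∗), at most two traces remain possible on that block, costing at most one further mistake. Outside the block, keep predicting $0$; a mistake there identifies the target. The total is at most four mistakes.

### D.3. Soundness

Suppose $\varphi$ uses at most $k$ labels and $\mathrm{DS}(\bar{\mathbb H}_\varphi)\le D$. Rename its fresh labels so that all values lie in $\{0,\dots,k+1\}$. We construct a good assignment for the game.

**A short list for each $v$.** Color each block $\omega$ of $B$ by the set of traces of $\bar{\mathbb H}_\varphi$ on $\{v\}\times\omega$. Call this $K$-coloring $\chi_v$, and put $\mathcal F_v=\operatorname{col}(\chi_v)$. Define
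$$J_v=\{j\in[R]:\ (b\mapsto\alpha b_j)\in\mathcal F_v\text{ for some }\alpha\in[k+1]\}.$$

We claim that $|J_v|<L$. Otherwise $2^{D+1}$ of its elements share one $\alpha$. Index them as $j_S$ for $S\subseteq[D+1]$. Choose $b^1,\dots,b^{D+1}\in\{0,1\}^R$ with $b^i_{j_S}=\mathbb 1(i\in S)$. On these distinct entries, $\mathcal F_v$ contains $\{0,\alpha\}^{D+1}$. Since $\mathcal F_v$ is the trace set of an actual block, this contradicts the bound on the DS-dimension.

**A short list for each $u$.** By Lemma 5.5(iii), choose $g\in\mathcal E_{c(u)}$ such that $\chi_{v_t}(g_t(\omega))=\mathcal F_{v_t}$ for every $t$ and every block $\omega$ of $G$.

A cross block $\omega$ of $W_\pi$ determines the tuple of domain points
$$\big(v_t,\ g_t(\omega_{t,j})\big)_{(t,j)\in[r]\times[R]}.$$
Color $\omega$ by the set of traces of $\bar{\mathbb H}_\varphi$ on this tuple, and color the other blocks of $W_\pi$ arbitrarily. Lemma 5.4 gives $a\in\mathcal A_\pi$ such that all cross blocks of $e=e_{u,g,a}$ have one trace set $\mathcal F_u$.

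Apply Lemma 5.3(c) to $F=\varphi(h_e)\circ e$. We obtain $y$ with $y(t,0)=0$ and $y(t,R)=1$, and with
$$y\circ A_{t,j}\in\mathcal F_{v_t},\qquad y\circ C_z\in\mathcal F_u\qquad\text{for all }t,j,z.$$
Let $j_t$ be the first level at which $\alpha_t=y(t,j_t)$ is nonzero. Then $y\circ A_{t,j_t}$ is the function $b\mapsto\alpha_tb_{j_t}$, so $j_t\in J_{v_t}$.

Put $I_u=\{\pi_t(j_t):t\in[r]\}$. Entry $(t,j_t)$ of $y\circ C_z$ equals $\alpha_tz_{\pi_t(j_t)}$. If $|I_u|>D$, choose $D+1$ arms with different values of $\pi_t(j_t)$. As $z$ varies, the corresponding entries realize the product $\prod_t\{0,\alpha_t\}$ inside $\mathcal F_u$, a contradiction. Thus $|I_u|\le D$.

**The assignment.** Every edge $uv$ now has some $j\in J_v$ with $\pi_{uv}(j)\in I_u$. Choose symbols independently and uniformly from the lists, and arbitrarily at isolated vertices. Each edge is satisfied with probability at least $1/(DL)=\eta$, so some assignment satisfies an $\eta$ fraction of the edges.

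Hence no such $\varphi$ exists for a negative instance of Theorem 2.6. This completes the proof of Theorem 5.1. $\square$
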